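# One Voronoi Modulo-Lattice Channel Attains the Gaussian Random Coding Exponent at All Rates if and only if SNR ≥ 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dithering, scaling and reduction modulo a lattice turn the additive white Gaussian noise (AWGN) channel into a modulo-lattice additive noise channel. Between the critical rate and capacity this costs nothing in error exponent, provided the scaling is chosen anew for each rate. We determine when a single modulo-lattice channel, with Voronoi shaping and an arbitrary estimator acting on the received vector, serves all of these rates. If the signal-to-noise ratio (SNR) is at least 8/3, a truncated James–Stein estimator does so, and it also attains the low-rate bound of Swannack, Erez and Wornell. If the SNR is below 8/3, no choice of lattices, estimators, codes and decoders does so. The best fraction of the exponent that one channel retains throughout this range of rates tends to 9/16 as the SNR tends to zero.

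## I. Introduction

The error exponent of the AWGN channel has been known at high rates since Shannon's work of 1959 [1]. Between the critical rate $R_{\rm crit}$ and the capacity $C$, it is the exponent of the probability that the noise carries a codeword out of a cone. Gallager [2] later recovered the achievability part analytically.

Erez and Zamir [3] showed that capacity can also be reached with lattice codes and lattice decoding. Their transmitter dithers the codeword over the Voronoi region of a lattice $\Lambda$. Their receiver scales its observation, removes the dither and reduces modulo $\Lambda$. The result is an additive noise channel on a torus, the mod-$\Lambda$ channel. Forney [4] described the same transformation with a general estimator in place of the scaling, and argued that minimum mean-square error (MMSE) estimation is needed to reach capacity.

Erez and Zamir expected the transformation to lose in error exponent. Liu, Moulin and Koetter [5] found that the random coding exponent is attained if the scaling varies with the rate. Swannack, Erez and Wornell [6] explained this scaling by a sphere tangent to Shannon's cone at the typical error event. They also gave an expurgated bound at low rates, with a further family of scalings, and they closed by raising the possibility of nonlinear receivers.

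In these results different rates are served by different mod-$\Lambda$ channels. The curve obtained in [5], [6] is therefore an envelope over a family of channels. The present work asks whether any one mod-$\Lambda$ channel attains it. We keep Voronoi shaping and allow every estimator that is a function of the received vector. The estimator may depend on the SNR, but not on the rate or the dither.

The answer changes at $\mathrm{SNR}=8/3$, about 4.26 dB. In the geometry of [6], the typical error events of different rates lie at different distances from the origin. The receiver can thus read the appropriate scaling from the length of its observation, and the rule that results is the estimator of James and Stein [7]. For $\mathrm{SNR}\ge 8/3$, a truncation of this rule attains the whole curve of [6], including its expurgated part. For $\mathrm{SNR}<8/3$, there is an interval of rates above $R_{\rm crit}$ in which every mod-$\Lambda$ channel attains the AWGN exponent at one rate at most. The loss that Erez and Zamir expected is therefore unavoidable for a single channel exactly when $\mathrm{SNR}<8/3$.

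The converse assumes no goodness property of the lattices and allows maximum likelihood decoding. It also shows that the scaling of [5], [6] is, asymptotically, the only scaling that attains the sphere-packing exponent at a given rate. Its proof uses a fact that may be useful elsewhere: a log-concave vector that looks Gaussian after a fixed amount of Gaussian noise is added was already close to Gaussian in Wasserstein distance.

## II. The AWGN Channel: Geometry of the Error Exponent

The channel is $Y=X+Z$ in $\mathbb R^n$, with input power $1$ per dimension and $Z\sim\mathcal N(0,\sigma^2I)$. Thus $\mathrm{SNR}=1/\sigma^2$ and $C=\frac12\log(1+\mathrm{SNR})$. Logarithms are natural. We write $\gamma$ for the standard Gaussian law on $\mathbb R^n$, and $G,G',G''$ for independent vectors with this law.

Let $\|x\|^2=n$. Describe the received vector by its length $t\sqrt n$ and by the cosine $c$ of its angle with $x$. The probability of such a pair has exponent

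$$
\Phi(t,c)=\frac{t^2-2tc+1}{2\sigma^2}-\frac12-\frac12\log\frac{t^2(1-c^2)}{\sigma^2},
\tag{1}
$$

whose derivatives are

$$
\partial_t\Phi=\frac{t-\sigma^2/t-c}{\sigma^2},\qquad
\partial_c\Phi=-\frac{t}{\sigma^2}+\frac{c}{1-c^2}.
\tag{2}
$$

For $0<R\le C$, the half angle of Shannon's cone has cosine $b=b(R)=\sqrt{1-e^{-2R}}$. The typical error event minimizes $\Phi(\cdot,b)$, and the sphere-packing exponent is [1], [6]

$$
E_{\rm sp}(R)=\Phi(t,b),\qquad t=t(b)=\tfrac12\Bigl(b+\sqrt{b^2+4\sigma^2}\Bigr).
\tag{3}
$$

We attach three more parameters $\alpha,D,\rho$ to the rate $R$ by

$$
\alpha=\frac bt=1-\frac{\sigma^2}{t^2},\qquad D=e^{-2R}=(1+\rho)\sigma^2\alpha .
\tag{4}
$$

Here $\alpha=\alpha(R)$ is the scaling used in [5], [6] above the critical rate. As $R$ increases to $C$, $\alpha$ increases strictly from $0$ to $\alpha_{\rm MMSE}=1/(1+\sigma^2)$, and $\rho$ decreases strictly from $\infty$ to $0$. From $D+b^2=1$ and $t^2-2tb+1=\sigma^2(1+\rho\alpha)$ we obtain

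$$
\mathrm{SNR}=(1+\rho)\alpha+\frac{\alpha^2}{1-\alpha},\qquad
E_{\rm sp}(R)=\frac{\rho\alpha}{2}+\frac12\log\frac{1-\alpha}{D}.
\tag{5}
$$

Every pair $\alpha\in(0,1)$, $\rho\ge0$ that satisfies the first identity belongs to some rate. By (2),

$$
\partial_c\Phi(t,b)=-\rho b/D,
\tag{6}
$$

so $E_{\rm sp}'(R)=-\rho$. The critical rate is the rate with $\rho=1$.

Put $R_{\rm II}=\max\{0,R_{\rm crit}-\frac12\log2\}$. Written out, the exponent achieved in [6] with rate-dependent scaling is

$$
E_{\rm II}(R)=
\begin{cases}
\frac{\mathrm{SNR}}8e^{-2R}-\frac12\log\bigl(1-\frac14e^{-2R}\bigr), & 0<R<R_{\rm II},\\
E_{\rm sp}(R_{\rm crit})+R_{\rm crit}-R, & R_{\rm II}\le R\le R_{\rm crit},\\
E_{\rm sp}(R), & R_{\rm crit}\le R\le C.
\end{cases}
\tag{7}
$$

It equals the random coding exponent for $R\ge R_{\rm II}$ and exceeds it for $R<R_{\rm II}$.

Our results involve one further rate. The ratio $2\rho(1-\alpha)/\alpha$ decreases strictly from $\infty$ to $0$ as $R$ increases. Hence there is a unique $R_\star\in(0,C)$ such that

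$$
2\rho(1-\alpha)\le\alpha\iff R\ge R_\star .
\tag{8}
$$

Its parameters satisfy $\alpha_\star=2\rho_\star/(1+2\rho_\star)$, and (4) and (5) give

$$
\mathrm{SNR}=\frac{2\rho_\star(1+3\rho_\star)}{1+2\rho_\star},\qquad
R_\star=\frac12\log\frac{1+3\rho_\star}{1+\rho_\star}.
$$

The first expression increases with $\rho_\star$ and equals $8/3$ at $\rho_\star=1$. Therefore

$$
R_\star\le R_{\rm crit}\iff \mathrm{SNR}\ge 8/3 .
\tag{9}
$$

## III. Modulo-Lattice Channels with a General Estimator

We use the model of [3], [4]. Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice whose Voronoi region $\mathcal V$ has second moment at most $1$ per dimension. Let $f:\mathbb R^n\to\mathbb R^n$ be measurable, and let the dither $U$ be uniform on $\mathcal V$. For an input $v$, the transmitter sends $X=[v-U]\bmod\Lambda\in\mathcal V$, and the receiver forms

$$
[f(Y)+U]\bmod\Lambda=[v+Z_{\rm eff}]\bmod\Lambda,\qquad Z_{\rm eff}=f(X+Z)-X.
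\tag{10}
$$

The vector $X$ is uniform on $\mathcal V$ for every $v$, so (10) is an additive noise channel on $\mathbb R^n/\Lambda$. For $f(y)=\alpha y$ it is the channel of [6], up to a change of scale.

A *transformation* $\mathcal T$ is a sequence of such pairs $(\Lambda_n,f_n)$, one for each $n$. Let $P_{\rm e}(n,R)$ be the infimum of the average error probability on (10), over all codes with at least $e^{nR}$ messages and all decoders. Define

$$
E_{\mathcal T}(R)=\liminf_{n\to\infty}-\frac1n\log P_{\rm e}(n,R).
$$

We take the lower limit because an upper limit would let a transformation serve different rates in different dimensions.

We call $\mathcal T$ *tight* at $R\in(0,C)$ if $E_{\mathcal T}(R)\ge E_{\rm sp}(R)$. We call it tight at $C$ if $E_{\mathcal T}(R)>0$ for all $R<C$.

For achievability we use lattices that are good for covering, which exist by Rogers [8]. With $\mathcal B(r)$ the ball of radius $r$, we normalize them so that

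$$
\mathcal V\subseteq\mathcal B(\sqrt n),\qquad \operatorname{vol}\mathcal V\ge e^{-o(n)}\operatorname{vol}\mathcal B(\sqrt n).
\tag{11}
$$

Every transmitted vector then meets the power constraint. For these lattices, a standard averaging over nested lattice codes, as in [3], reduces the error exponent to one moment of the effective noise.

**Lemma 1.** *Suppose that (11) holds and that, for some numbers $\rho\ge0$, $D>0$ and $E$,*

$$
\mathbb E\exp\Bigl(\frac{\rho\|Z_{\rm eff}\|^2}{2D}\Bigr)\le e^{n(\rho/2-E)+o(n)}.
\tag{12}
$$

*Then the following bounds are achieved, for $R>0$, by nested lattice codes with closest coset decoding.*

*(a) If $\rho\le1$, then $E_{\mathcal T}(R)\ge E-\rho(R+\frac12\log D)$.*

*(b) If $\rho\ge1$ and $h=\rho D/(1+\rho)$ satisfies $4h<e^{-2R}$, then $E_{\mathcal T}(R)\ge E-R-\frac12\log\frac{4h}{1+\rho}$.*

The proof is in Appendix I.

## IV. Achieving the Exponent with the James–Stein Estimator

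At the typical error event of rate $R$ we have $\|y\|^2=nt^2$, and by (4) the right scaling there is $1-\sigma^2/t^2$. The factor $1-n\sigma^2/\|y\|^2$ is therefore correct at all of these events at once. It is the James–Stein factor [7], with $n$ in place of $n-2$. We truncate it at $\alpha_\star$:

$$
f(y)=\hat\alpha(y)\,y,\qquad \hat\alpha(y)=\max\Bigl\{\alpha_\star,\ 1-\frac{n\sigma^2}{\|y\|^2}\Bigr\}.
\tag{13}
$$

Varying the scaling could create new error events that are more likely than the typical ones. The next lemma shows that this does not happen at rates of at least $R_\star$.

**Lemma 2.** *Under (11) and (13), the bound (12) holds for every $R\in[R_\star,C]$, with $\rho$ and $D$ as in (4) and $E=E_{\rm sp}(R)$.*

The proof is in Appendix II. The two lemmas give the achievability theorem.

**Theorem 1.** *Let $\mathcal T$ consist of lattices satisfying (11) and the estimator (13). At every SNR, $\mathcal T$ is tight at all rates in $[\max\{R_\star,R_{\rm crit}\},C]$. If $\mathrm{SNR}\ge8/3$, then*

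$$
E_{\mathcal T}(R)\ge E_{\rm II}(R)\qquad\text{for all }0<R<C.
$$

*Nested lattice codes with closest coset decoding achieve these exponents.*

*Proof.* For $R\ge\max\{R_\star,R_{\rm crit}\}$, apply Lemmas 2 and 1(a) with the parameters of $R$.

Now let $\mathrm{SNR}\ge8/3$. By (9) we may also use the parameters of $R_{\rm crit}$, and Lemma 1(a) gives the straight line in (7).

For $R<R_{\rm II}$, choose $h$ with $2e^{-2R_{\rm crit}}<4h<e^{-2R}$, and set

$$
\alpha=\frac{1-h}{1-h+\sigma^2},\qquad \rho=\frac h{\sigma^2\alpha}=\frac h{\sigma^2}+\frac h{1-h}.
$$

This pair satisfies the first identity in (5). It thus belongs to a rate $R'$, and $h=\rho D/(1+\rho)$ by (4). As a function of $h$, $\rho$ is increasing and equals $1$ at $h=\frac12e^{-2R_{\rm crit}}$. Hence $\rho>1$. Since $h<1/4$ and $\sigma^2\le3/8$,

$$
2\rho(1-\alpha)=\frac{2h}{1-h}\le\frac23\le\alpha,
$$

so $R'\ge R_\star$ by (8). Lemmas 2 and 1(b), together with (5), give

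$$
E_{\mathcal T}(R)\ge E_{\rm sp}(R')-R-\frac12\log\frac{4h}{1+\rho}
=\frac h{2\sigma^2}-\frac12\log\bigl(4h(1-h)\bigr)-R.
$$

Letting $4h\uparrow e^{-2R}$ yields the first line of (7). ∎

## V. Geometric Derivation of the Converse

Let $\mathcal T$ now be an arbitrary transformation that is tight at a rate $R_1$, and put $a=b(R_1)$. The geometry suggests that a received vector of length $t(a)\sqrt n$ must be shrunk to length $a\sqrt n$. The estimator, however, does not see the angle between $y$ and $x$. If its cosine is $c$, the squared error per dimension is then

$$
D_c=1-2ac+a^2=(1-c^2)+(a-c)^2 .
\tag{14}
$$

This exceeds the value $1-c^2$ that the right scaling would give, and the excess causes errors at lower rates. In this section we prove that no lattice or estimator avoids these errors.

### A. Change of Measure

For a random vector $A$, let $K(A)$ be the Kullback–Leibler divergence of $A\bmod\Lambda$ from the uniform law on the torus. Let $K(A\mid B)$ be the mean of this divergence for the conditional law given $B$. With $A$ read modulo $\Lambda$ in the mutual information,

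$$
K(A\mid B)=K(A)+I(A;B).
\tag{15}
$$

Adding a function of $B$ to $A$ does not change $K(A\mid B)$. Adding an independent vector does not increase $K(A)$.

Let $\tilde X$ be $X$ conditioned on $\|X\|^2\le n+1$. By Markov's inequality this event has probability at least $1/(n+1)$. Thus $\tilde X$ is uniform on a convex body, and $K(\tilde X)\le\log(n+1)$.

A *proxy* is a vector $S$, jointly distributed with $\tilde X$, such that $\mathbb E\|S-\tilde X\|^2=o(n)$. For $t>0$, $0<c<1$ and $G$ independent of $(\tilde X,S)$, put

$$
Y_c=t\bigl(cS+\sqrt{1-c^2}\,G\bigr),\qquad A_c=\tilde X-f(Y_c).
$$

The following lemma is a change of measure in the manner of Haroutunian [9].

**Lemma 3.** *For any transformation and any proxy, if $E_{\mathcal T}(R)>\Phi(t,c)$, then $\liminf K(A_c)/n\ge R$.*

*Proof.* Suppose that $K(A_c)\le nR'$ along a subsequence, where $R'<R$. Take any code with at least $e^{nR}$ messages and any decoder. Let $\epsilon(x,y)$ be the average error probability when the effective noise equals $f(y)-x$.

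On the torus channel with additive noise $-A_c$, the mutual information is at most $K(A_c)$. Fano's inequality therefore gives $\mathbb E\,\epsilon(\tilde X,Y_c)\ge1-R'/R-o(1)$.

Given $(\tilde X,S)$, the log-likelihood ratio of the law of $Y_c$ to that of $\tilde X+Z$, evaluated at $Y_c$, is

$$
\frac{\|Y_c-\tilde X\|^2}{2\sigma^2}-\frac{\|G\|^2}2-\frac n2\log\frac{t^2(1-c^2)}{\sigma^2}.
$$

We have $Y_c-\tilde X=(tc-1)\tilde X+t\sqrt{1-c^2}\,G+tc(S-\tilde X)$. Hence, for each $\delta>0$, the ratio is at most $n(\Phi(t,c)+\delta)$ with probability $1-o(1)$. The true error probability consequently satisfies

$$
\mathbb E\,\epsilon(X,X+Z)\ge\frac{\mathbb E\,\epsilon(\tilde X,\tilde X+Z)}{n+1}
\ge\frac{1-R'/R-o(1)}{n+1}\,e^{-n(\Phi(t,c)+\delta)} .
$$

This gives $E_{\mathcal T}(R)\le\Phi(t,c)$, a contradiction. ∎

For the rest of the section, $\mathcal T$ is tight at $R_1\in(0,C]$, and

$$
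a=b(R_1),\qquad t=t(a).
$$

There is then a set $\Gamma\subset[a,1)$ with $\inf\Gamma=a$ such that, for every proxy,

$$
K(A_c)\ge nR_1-o(n)\qquad\text{for each }c\in\Gamma.
\tag{16}
$$

Indeed, if $R_1<C$, then (6) gives $\Phi(t,c)<E_{\rm sp}(R_1)$ for $c$ slightly above $a$, and Lemma 3 applies. If $R_1=C$, then $\Phi(t,a)=0$, and Lemma 3 applies with $c=a$ at every $R<C$.

### B. The Dither Is Nearly Gaussian

Take first the proxy $S=\tilde X$. By (15),

$$
K(A_c)\le K(A_c\mid Y_c)=K(\tilde X\mid Y_c)\le\log(n+1)+I(\tilde X;Y_c).
\tag{17}
$$

The differential entropy of $Y_c/t$ is $I(\tilde X;Y_c)+\frac n2\log(2\pi e(1-c^2))$, and its second moment is at most $n+1$. Hence

$$
0\le\mathrm{KL}(Y_c/t\,\|\,\gamma)\le\frac n2\log\frac1{1-c^2}-I(\tilde X;Y_c)+\frac12 .
\tag{18}
$$

By data processing, this divergence is nondecreasing in $c$. Combining (16)–(18) and letting $c\to a$ within $\Gamma$ gives

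$$
\mathrm{KL}\bigl(a\tilde X+\sqrt{1-a^2}\,G\,\big\|\,\gamma\bigr)=o(n).
\tag{19}
$$

For a general input, (19) does not make the input itself nearly Gaussian, since a random codebook of sufficient rate also satisfies it. For a log-concave input it does.

**Lemma 4.** *For each $n$, let $\tilde X$ be a bounded log-concave vector in $\mathbb R^n$ with $\mathbb E\|\tilde X\|^2\le n+1$. If (19) holds for a fixed $a\in(0,1)$, then $\tilde X$ can be coupled with $S\sim\gamma$ so that $\mathbb E\|S-\tilde X\|^2=o(n)$.*

The proof is in Appendix III.

From now on $S$ is this Gaussian proxy. Then $Y_c$ has the law $\mathcal N(0,t^2I)$ for every $c$, so no estimator can distinguish the different values of $c$. We also need three properties of Gaussian noise on the torus.

**Lemma 5.** *Let $G$ be independent of $(A,A',B)$.*

*(a) If $m(u)$ is the minimum mean-square error in estimating $\sqrt u\,G$ from $[A+\sqrt u\,G]\bmod\Lambda$, then*

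$$
-\frac{d}{du}K(A+\sqrt u\,G)=\frac n{2u}-\frac{m(u)}{2u^2}.
$$

*(b) For $s>0$, with or without the conditioning on $B$,*

$$
\bigl|K(A+\sqrt s\,G\mid B)-K(A'+\sqrt s\,G\mid B)\bigr|\le\sqrt{n\,\mathbb E\|A-A'\|^2/s}.
$$

*(c) If there is a proxy with law $\gamma$, then $K(\sqrt s\,G)=\frac n2\log\frac1s+o(n)$ for each $s\in(0,1]$.*

Part (a) is the torus form of the de Bruijn and I-MMSE identities [10]. Part (b) is a variant of the Wasserstein continuity of entropy of Polyanskiy and Wu [11]. Proofs are in Appendix IV.

### C. The Estimator at the Typical Error Event

Define the random vector

$$
g_c=cG-f(tG).
$$

We first show that, for $0<c<1$ and $1-c^2<s<1$,

$$
K(A_c)\le K(g_c+\sqrt s\,G')+\frac n2\log\frac s{1-c^2}+o(n).
\tag{20}
$$

Let $A'=A_c+\sqrt{s-(1-c^2)}\,G'$, with $G'$ independent of everything else. Data processing gives $I(A_c;Y_c)\ge I(A';Y_c)$, so by (15)

$$
K(A_c)\le K(A_c\mid Y_c)-K(A'\mid Y_c)+K(A').
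$$

As in (17), the first term is at most $\log(n+1)+I(\tilde X;Y_c)$, and $I(\tilde X;Y_c)\le I(S;Y_c)=\frac n2\log\frac1{1-c^2}$.

By Lemma 5(b), replacing $\tilde X$ with $S$ in $A'$ changes each of the other two terms by $o(n)$. Now $S=cY_c/t+W$, where $W\sim\mathcal N(0,(1-c^2)I)$ is independent of $Y_c$. After the replacement, $(Y_c,A')$ thus has the law of $(tG,\,g_c+\sqrt s\,G')$. It follows that $K(A')=K(g_c+\sqrt s\,G')+o(n)$, and Lemma 5(c) gives $K(A'\mid Y_c)=\frac n2\log\frac1s+o(n)$. This proves (20).

We can now determine the estimator on vectors of length about $t\sqrt n$. Modulo $\Lambda$, it agrees with the scaling $a/t$, apart from a small error and a shift that carries little information about the observation. This is a counterpart, at each rate, of Forney's condition at capacity [4].

**Lemma 6.** *For each $s\in(1-a^2,1)$,*

$$
K(g_a+\sqrt s\,G'')\ge\frac n2\log\frac1s-o(n).
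\tag{21}
$$

*Moreover, there are $B$ and $\hat g$, both functions of $(G,G'')$, such that $\hat g\bmod\Lambda$ is a function of $B$ and*

$$
I(G;B)=o(n),\qquad \mathbb E\|g_a-\hat g\|^2=o(n).
$$

*Proof.* We have $g_c-g_a=(c-a)G$. For $c\in\Gamma$, the bounds (16) and (20) and Lemma 5(b) give

$$
nR_1\le K(g_a+\sqrt s\,G'')+\frac{n(c-a)}{\sqrt s}+\frac n2\log\frac s{1-c^2}+o(n).
$$

Since $R_1=-\frac12\log(1-a^2)$, letting $c\to a$ proves (21).

By Lemma 5(c), $K(g_a+G'')\le K(G'')=o(n)$. Integrate Lemma 5(a) over $[s,1]$ with $A=g_a$ and noise $G''$. Together with (21), this gives $\int_s^1m(u)u^{-2}\,du=o(n)$. Choose $u=u_n\in[s,1]$ with $m(u)=o(n)$, and put

$$
B=[g_a+\sqrt u\,G'']\bmod\Lambda,\qquad
\hat g=g_a+\sqrt u\,G''-\mathbb E[\sqrt u\,G''\mid B].
$$

Then $\hat g\bmod\Lambda$ is a function of $B$, and $\mathbb E\|g_a-\hat g\|^2=m(u)$. Finally, $u\ge s$, so data processing and (15) give

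$$
I(G;B)\le K(\sqrt s\,G'')-K(g_a+\sqrt s\,G'').
$$

The right side is $o(n)$ by Lemma 5(c) and (21). ∎

This leads to the bound suggested by (14).

**Theorem 2.** *Let $\mathcal T$ be any transformation that is tight at $R_1\in(0,C]$, and let $0<R<R_1$. With $a=b(R_1)$ and $b=b(R)$,*

$$
E_{\mathcal T}(R)\le\Phi\Bigl(t(a),\ \frac{a^2+b^2}{2a}\Bigr).
\tag{22}
$$

*Proof.* Fix $c$ with $a/2<c<(a^2+b^2)/(2a)$. By (14), $e^{-2R}<D_c<1$. Take $s>1-c^2$ such that $s+(a-c)^2<1$, and let

$$
N=(c-a)G+\sqrt s\,G'.
$$

Then $N$ is Gaussian with variance $s+(a-c)^2$ per dimension, and $g_c+\sqrt s\,G'=g_a+N$. By Lemmas 5(b) and 6 and by (15),

$$
\begin{aligned}
K(g_a+N)&\le K(\hat g+N)+o(n)\le K(\hat g+N\mid B)+o(n)\\
&=K(N\mid B)+o(n)\le K(N)+I(G;B)+o(n).
\end{aligned}
$$

By Lemma 5(c), the last expression is $-\frac n2\log(s+(a-c)^2)+o(n)$. Substituting in (20) and letting $s\downarrow1-c^2$, we find

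$$
\limsup_{n\to\infty}\frac{K(A_c)}n\le\frac12\log\frac1{D_c}<R .
$$

Lemma 3 now gives $E_{\mathcal T}(R)\le\Phi(t(a),c)$. Let $c\uparrow(a^2+b^2)/(2a)$. ∎

## VI. Error Exponents of a Single Mod-$\Lambda$ Channel

We first apply Lemma 6 to the scalings considered in [3], [5], [6].

**Corollary 1.** *If $f_n(y)=\alpha_ny$ and $\mathcal T$ is tight at $R_1\in(0,C]$, then $\alpha_n\to\alpha(R_1)$. Hence, for any lattices, a scaling is tight at one rate at most, and MMSE scaling is tight at no rate below $C$.*

*Proof.* Here $g_a+\sqrt s\,G''$ is Gaussian with variance $s+(a-\alpha_nt)^2$. If $|a-\alpha_nt|\ge\delta>0$ along a subsequence, Lemma 5(c) bounds the left side of (21) by $-\frac n2\log\min\{1,s+\delta^2\}+o(n)$. This contradicts (21), so $\alpha_n\to a/t$. ∎

For general estimators, we compare (22) with the sphere-packing exponent. Fix $b$, and let $\Psi(a)$ be the right side of (22) for $a\ge b$. Then $\Psi(b)=E_{\rm sp}(R)$. With $c=(a^2+b^2)/(2a)$ we have

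$$
\frac{dc}{da}=\frac{a-c}a,\qquad \partial_t\Phi(t(a),c)=\frac{a-c}{\sigma^2},\qquad
a\,t'(a)-t(a)=-\frac{2\sigma^2}{\sqrt{a^2+4\sigma^2}}.
$$

Hence (2) gives

$$
\Psi'(a)=\frac{a-c}a\Bigl[\frac c{1-c^2}-\frac2{\sqrt{a^2+4\sigma^2}}\Bigr].
$$

For $a>b$ we have $c<a$, so the bracket is strictly less than

$$
\frac a{1-a^2}-\frac2{\sqrt{a^2+4\sigma^2}}
=\frac{\alpha-2\rho(1-\alpha)}{t\,(1+\rho)(1-\alpha)(2-\alpha)},
$$

where $t,\alpha,\rho$ belong to the rate with cosine $a$. By (8), this is nonpositive when $a\le b(R_\star)$. Thus $\Psi$ decreases strictly on $[b,b(R_\star)]$, and Theorem 2 yields the following.

**Corollary 2.** *If $\mathcal T$ is tight at some $R_1\le R_\star$, then $E_{\mathcal T}(R)<E_{\rm sp}(R)$ for all $0<R<R_1$. In particular, no transformation is tight at two rates in $(0,R_\star]$.*

Theorem 1 and Corollary 2 meet at $R_\star$. One transformation can be tight throughout a nondegenerate interval in $[R_{\rm crit},C]$ if and only if that interval lies in $[R_\star,C]$.

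To measure the loss over the whole range, define

$$
\eta(\mathrm{SNR})=\sup_{\mathcal T}\ \inf_{R_{\rm crit}\le R<C}\frac{E_{\mathcal T}(R)}{E_{\rm sp}(R)}.
$$

We have $\eta\le1$. Indeed, (17) and (18) hold for every transformation and every $t$. With Lemma 3 they give $E_{\mathcal T}(R)\le\Phi(t,c)$ for all $0<c<b(R)$, and hence $E_{\mathcal T}(R)\le E_{\rm sp}(R)$.

**Theorem 3.** *For the transformations of Section III, the following are equivalent:*

1. *$\mathrm{SNR}\ge8/3$.*
2. *Some $\mathcal T$ satisfies $E_{\mathcal T}(R)\ge E_{\rm II}(R)$ for all $0<R<C$.*
3. *Some $\mathcal T$ satisfies $E_{\mathcal T}(R)=E_{\rm sp}(R)$ for all $R_{\rm crit}\le R<C$.*
4. *$\eta(\mathrm{SNR})=1$.*

*Moreover, $\eta(\mathrm{SNR})\to9/16$ as $\mathrm{SNR}\to0$, and MMSE scaling with lattices satisfying (11) attains this limit.*

*Proof.* Theorem 1 shows that 1 implies 2. Since $E_{\mathcal T}\le E_{\rm sp}$, 2 implies 3 and 3 implies 4.

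Suppose that $\eta=1$ and $\mathrm{SNR}<8/3$. By (9), $R_{\rm crit}<R_\star<C$. There are then transformations $\mathcal T_k$ and increasing integers $n_k$ such that

$$
-\tfrac1n\log P_{\rm e}(n,R)\ge(1-1/k)E_{\rm sp}(R)
$$

holds for $\mathcal T_k$ whenever $n\ge n_k$ and $R\in\{R_{\rm crit},R_\star\}$. Use $\mathcal T_k$ in the dimensions $n_k\le n<n_{k+1}$. The resulting transformation is tight at both rates, contrary to Corollary 2. Thus 4 implies 1.

The limit is derived in Appendix V. ∎

## VII. Conclusion

The dependence of the mod-$\Lambda$ transformation on the rate can be removed without loss exactly when $\mathrm{SNR}\ge8/3$, and no scaling suffices to remove it. At lower SNR, the shrinkage that one rate requires creates error events that dominate at another.

The value of $\eta$ for $0<\mathrm{SNR}<8/3$ is not determined here, beyond the facts that it is less than $1$ and tends to $9/16$. Our results also do not decide the conjecture of [6] on the AWGN expurgated exponent. Finally, interference cancellation on the dirty-paper channel uses the linearity of the estimator, so Theorem 1 does not transfer directly to that setting.

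## Appendix I. Proof of Lemma 1

Let $p$ be a prime with $e^{nR}\le p\le 2\lceil e^{nR}\rceil$. Draw $v_0$ uniformly from $p^{-1}\Lambda/\Lambda$, and use the code $\{kv_0:0\le k<p\}$. For $k\ne0$, the point $kv_0$ is uniform on this group of $p^n$ elements.

Consider a fixed ball of radius $r\sqrt n$. The Voronoi cells of the points of $p^{-1}\Lambda$ in this ball lie in the concentric ball of radius $(r+1/p)\sqrt n$. By (11), the probability that some coset $kv_0+\Lambda$ with $k\neq0$ meets the ball is therefore at most

$$
p\,e^{o(n)}(r+1/p)^n\le e^{nR+o(n)}\Bigl[r^n+\Bigl(\frac{n+1}p\Bigr)^n\Bigr].
\tag{23}
$$

The inequality follows by separating the cases $r\ge n/p$ and $r<n/p$. The second term does not depend on $r$ and decays faster than every exponential, so we omit it.

Condition on $Z_{\rm eff}=z$ and put $\xi=\|z\|^2/n$. The closest coset decoder can err only if some $w\in kv_0+\Lambda$ with $k\ne0$ satisfies $\|w-z\|\le\|z\|$.

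*(a)* Use (23), the inequality $\min\{1,x\}\le x^\rho$, and $\xi\le De^{\xi/D-1}$. The mean error probability is at most

$$
e^{o(n)}\,\mathbb E\,(e^{2R}\xi)^{\rho n/2}\le e^{o(n)}(e^{2R}D)^{\rho n/2}\,\mathbb E\,e^{n\rho(\xi/D-1)/2}.
$$

The last expectation is at most $e^{-nE+o(n)}$ by (12), which proves (a).

*(b)* Discard $v_0$ if some coset with $k\ne0$ contains a vector of squared length less than $4hn$. Since $4h<e^{-2R}$, (23) shows that this has probability $o(1)$.

For the remaining codes, a vector $w$ that causes an error satisfies $4hn\le\|w\|^2\le2\langle w,z\rangle$. Let $\kappa=2\rho/(1+\rho)\ge1$. Then

$$
\frac{\|w-\kappa z\|^2}n\le\kappa^2\xi-4h(\kappa-1)
=\frac{4h}{1+\rho}\Bigl(1+\rho\Bigl(\frac\xi D-1\Bigr)\Bigr)
\le\frac{4h}{1+\rho}\,e^{\rho(\xi/D-1)} .
$$

Apply (23) to this ball about $\kappa z$, and average using (12). Some remaining code has error probability at most $e^{n(R-E)+o(n)}\bigl(4h/(1+\rho)\bigr)^{n/2}$. ∎

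## Appendix II. Proof of Lemma 2

Let $t,\alpha,\rho,D$ be the parameters of $R$, and set $\mu=(1-\alpha)/(\sigma^2\alpha)$. By (5), $\mu=1+\rho(1-\alpha)$. By (11), the density of $X$ is everywhere at most

$$
e^{o(n)}(2\pi e)^{-n/2}e^{\mu(n-\|x\|^2)/2}.
$$

Write $\hat\alpha=\hat\alpha(y)$ and $\beta=(1+\rho)\alpha-\rho\hat\alpha$. Completing the square with the help of (4) gives

$$
-\mu\|x\|^2-\frac{\|y-x\|^2}{\sigma^2}+\frac\rho D\|x-\hat\alpha y\|^2
=-\frac{\|x-\beta y\|^2}D-\frac{\|y\|^2}{t^2}+\frac{\rho(\hat\alpha-\alpha)^2\|y\|^2}{\sigma^2\alpha}.
$$

Integrating first over $x$, we bound the left side of (12) by

$$
e^{o(n)}\Bigl(\frac{e^{\mu-1}D}{1-\alpha}\Bigr)^{n/2}J_n,\qquad
J_n=\mathbb E\exp\Bigl(\frac{\rho(\hat\alpha(tG)-\alpha)^2\|G\|^2}{2\alpha(1-\alpha)}\Bigr).
$$

By (5), the factor in front of $J_n$ is $e^{n(\rho/2-E_{\rm sp}(R))+o(n)}$. It remains to show that $J_n\le e^{o(n)}$.

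Put

$$
\chi=\frac{\|G\|^2}n,\qquad w=\frac1\chi,\qquad w_\star=\frac{1-\alpha_\star}{1-\alpha}\ge1,\qquad k=\frac{\rho(1-\alpha)}\alpha.
$$

Then $\hat\alpha(tG)-\alpha=(1-\alpha)(1-\min\{w,w_\star\})$. Hence $J_n=\mathbb E\,e^{nq(\chi)/2}$, where

$$
q(\chi)=k\chi\,(1-\min\{w,w_\star\})^2.
$$

Because $R\ge R_\star$, we have $\rho\le\rho_\star$ and $\alpha\ge\alpha_\star$, and so

$$
2kw_\star=\frac{2\rho(1-\alpha_\star)}\alpha\le\frac{2\rho_\star(1-\alpha_\star)}{\alpha_\star}=1.
$$

The function $1-w+w\log w$ and its derivative vanish at $w=1$. Its second derivative is $1/w$, which is at least $2k$ on $(0,w_\star]$, and the function increases for $w>w_\star$. Therefore

$$
k(1-\min\{w,w_\star\})^2\le1-w+w\log w\qquad(w>0).
$$

Multiplying by $\chi$ shows that $\ell(\chi)=\chi-1-\log\chi-q(\chi)$ is nonnegative.

The density of $\chi$ is $c_n\chi^{-1}e^{-n(\chi-1-\log\chi)/2}$, with $c_n=O(\sqrt n)$ by Stirling's formula. For $n\ge2$,

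$$
J_n=c_n\int_0^\infty e^{-n\ell(\chi)/2}\frac{d\chi}\chi
\le c_n\int_0^\infty e^{-\ell(\chi)}\frac{d\chi}\chi
=c_n\int_0^\infty e^{1-\chi+q(\chi)}\,d\chi .
$$

The last integral is finite, because $q$ is bounded on $(0,1]$ and $q(\chi)\le\chi/2$ for $\chi\ge1$. Thus $J_n=O(\sqrt n)$. ∎

## Appendix III. Proof of Lemma 4

We apply the logarithmic convexity method for backward uniqueness, due to Agmon and Nirenberg [12], to the score along the Ornstein–Uhlenbeck flow. Let $W_2$ denote the quadratic Wasserstein distance. We use two published facts: Talagrand's inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ [13], and the log-concavity of a convolution of log-concave laws [14].

Put

$$
X_\tau=e^{-\tau}\tilde X+\sqrt{1-e^{-2\tau}}\,G,\qquad \Delta(\tau)=\mathrm{KL}(X_\tau\|\gamma),\qquad T=-\log a.
$$

By assumption $\Delta(T)=o(n)$. Fix $\varepsilon\in(0,T)$, and consider only times $\tau\ge\varepsilon$.

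*The equation for the score.* Let $p_\tau$ be the density of $X_\tau$ relative to $\gamma$, and let $\phi=\nabla\log p_\tau$. Since $\tilde X$ is bounded, $\phi$ is smooth and its derivatives grow at most polynomially. This justifies the differentiations and integrations by parts below.

The Hessian of the logarithm of the Lebesgue density of $X_\tau$ is

$$
-\frac{I}{1-e^{-2\tau}}+\frac{\operatorname{Cov}(e^{-\tau}\tilde X\mid X_\tau)}{(1-e^{-2\tau})^2}.
$$

It is negative semidefinite by log-concavity, and $\nabla\phi$ is this matrix plus $I$. Hence

$$
\|\nabla\phi\|_{\rm op}\le M:=\frac1{1-e^{-2\varepsilon}} .
$$

Let $L=\sum_i\partial_i^2-x\cdot\nabla$. From $\partial_\tau p_\tau=Lp_\tau$ we obtain

$$
\partial_\tau\phi=L\phi+r,\qquad r=-\phi+2(\nabla\phi)\phi,\qquad \|r\|\le3M\|\phi\|\ \text{ pointwise}.
$$

*The score cannot decay quickly.* Norms and inner products with subscript $\gamma$ are those of $L^2(\gamma)$. Set

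$$
H=\|\phi\|_\gamma^2,\qquad Q=-\langle L\phi,\phi\rangle_\gamma=\int\|\nabla\phi\|_{\rm HS}^2\,d\gamma\le M^2n .
$$

Where $H>0$, let $F=Q/H$ and $\psi=L\phi+F\phi$. The operator $L$ is symmetric and $\langle\psi,\phi\rangle_\gamma=0$. Therefore

$$
F'=-\frac{2\langle\psi,\psi+r\rangle_\gamma}H\le\frac{\|r\|_\gamma^2}{2H}\le\frac{9M^2}2,\qquad
(\log H)'\ge-2F-6M .
$$

Suppose that $H(\tau_0)\ge\delta n$ for some $\tau_0\in[\varepsilon,T]$. Then $F(\tau_0)\le M^2/\delta$, and the two inequalities give

$$
H(\tau)\ge\delta'n\qquad\text{for }\tau_0\le\tau\le T+1,
\tag{24}
$$

where $\delta'>0$ depends only on $\delta$, $M$ and $T$.

*Conclusion.* Let $J(\tau)=\mathbb E\|\phi(X_\tau)\|^2$, which equals $-\Delta'(\tau)$. Since $\phi$ is $M$-Lipschitz, Talagrand's inequality gives

$$
\bigl|\sqrt H-\sqrt J\bigr|\le M\sqrt{2\Delta}.
\tag{25}
$$

We have $\int_T^{T+1}J\le\Delta(T)=o(n)$, and $\Delta$ is nonincreasing. By (25), $H=o(n)$ at some time in $[T,T+1]$. Comparing with (24), for each $\delta>0$, shows that $\sup_{[\varepsilon,T]}H=o(n)$.

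By (25) again, $-\Delta'\le2H+4M^2\Delta$. Gronwall's inequality yields

$$
\Delta(\varepsilon)\le e^{4M^2T}\Bigl(\Delta(T)+2T\sup_{[\varepsilon,T]}H\Bigr)=o(n).
$$

Finally, $\mathbb E\|\tilde X-X_\varepsilon\|^2\le2\varepsilon(n+1)$, so

$$
W_2(\tilde X,\gamma)\le\sqrt{2\varepsilon(n+1)}+\sqrt{2\Delta(\varepsilon)}.
$$

Divide by $\sqrt n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix IV. Proof of Lemma 5

*(a)* Let $q_u$ be the density of $B_u=[A+\sqrt u\,G]\bmod\Lambda$ relative to the uniform law. It is smooth and positive, and it solves the heat equation on the torus. Integration by parts gives

$$
-\frac d{du}K(B_u)=\tfrac12\,\mathbb E\|\nabla\log q_u(B_u)\|^2.
$$

Differentiating the periodized Gaussian kernel gives $\nabla\log q_u(B_u)=-\mathbb E[\sqrt u\,G\mid B_u]/u$. Hence

$$
\mathbb E\|\nabla\log q_u(B_u)\|^2=\frac{nu-m(u)}{u^2}\le\frac nu ,
\tag{26}
$$

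which proves (a).

*(b)* Let $C_\theta=A+\theta(A'-A)+\sqrt s\,G$ for $0\le\theta\le1$, and let $q^\theta$ be its density on the torus. Integration by parts gives

$$
\frac d{d\theta}K(C_\theta)=\mathbb E\bigl\langle A'-A,\ \nabla\log q^\theta(C_\theta)\bigr\rangle.
$$

The Cauchy–Schwarz inequality and (26) prove the unconditional bound. For the conditional bound, apply it given $B$ and use Jensen's inequality.

*(c)* Let $S\sim\gamma$ be a proxy. For $\varepsilon>0$, part (b) gives

$$
K(\sqrt{1+\varepsilon}\,G)=K(S+\sqrt\varepsilon\,G')\le K(\tilde X+\sqrt\varepsilon\,G')+o(n)=o(n).
$$

Part (a) then gives $K(\sqrt s\,G)\le\frac n2\log\frac{1+\varepsilon}s+o(n)$. Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, fix $u<1$ and let $\lambda$ be the lattice point nearest to $\sqrt u\,S$. Since $\tilde X\in\mathcal V$, we have $2\langle\tilde X,\lambda\rangle\le\|\lambda\|^2$. Therefore

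$$
\|\lambda\|^2\le2\sqrt u\,\langle S,\lambda\rangle\le\sqrt u\,\|\lambda\|^2+2\|S-\tilde X\|\,\|\lambda\| ,
$$

so $\|\lambda\|\le2\|S-\tilde X\|/(1-\sqrt u)$. The estimate $\sqrt u\,S-\lambda$ is a function of $\sqrt u\,S\bmod\Lambda$. For $A=0$ we thus have $m(u)\le\mathbb E\|\lambda\|^2=o(n)$.

Integrate (a) over $[s,1]$, using $K\ge0$ and dominated convergence with $m(u)\le nu$. This gives $K(\sqrt s\,G)\ge\frac n2\log\frac1s-o(n)$. ∎

## Appendix V. Derivation of the Low-SNR Limit

Let $a=b(C)$, so that $a^2=\alpha_{\rm MMSE}=\mathrm{SNR}/(1+\mathrm{SNR})$, and let $b=b(R)$. We write $\simeq$ for equality up to a factor $1+O(\mathrm{SNR})$, uniformly in $0<b<a$.

The functions $b\mapsto\Phi(t(b),b)$ and $c\mapsto\Phi(t(a),c)$ vanish at $a$, as do their first derivatives. By (2) and $0<t'<1$, both have second derivative $1+O(\mathrm{SNR})$ on $[0,a]$. Hence

$$
E_{\rm sp}(R)\simeq\frac{(a-b)^2}2,\qquad
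\Phi\Bigl(t(a),\frac{a^2+b^2}{2a}\Bigr)\simeq\frac{(a^2-b^2)^2}{8a^2}.
\tag{27}
$$

The ratio of the second right side to the first is $\frac14(1+b/a)^2$, which increases with $b$. At the critical rate, (5) gives $\alpha\simeq\mathrm{SNR}/2$, and so $b^2=\alpha^2\sigma^2/(1-\alpha)\simeq\mathrm{SNR}/4$. Thus $b/a\to1/2$ at that rate, and the ratio tends to $9/16$.

A transformation for which the infimum defining $\eta$ is positive is tight at $C$. Theorem 2 with $R_1=C$ and $R=R_{\rm crit}$ therefore gives $\limsup\eta\le9/16$.

For the matching lower bound, take lattices satisfying (11) and $f(y)=a^2y$. Then $Z_{\rm eff}=a^2Z-(1-a^2)X$, and its Gaussian part has variance $\nu=a^2(1-a^2)$. For $0<\lambda\le1$, since $\|X\|^2\le n$,

$$
\begin{aligned}
\frac1n\log\mathbb E\,e^{\lambda\|Z_{\rm eff}\|^2/2}
&\le-\frac12\log(1-\lambda\nu)+\frac{\lambda(1-a^2)^2}{2(1-\lambda\nu)}\\
&=\frac{\lambda(1-a^2)}2+\frac{\lambda^2a^2}2\bigl(1+O(\mathrm{SNR})\bigr).
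\end{aligned}
$$

Choose $\lambda=(a^2-b^2)/(2a^2)$, $D=1-b^2$ and $\rho=\lambda D\le1/2$. Then (12) holds with $E\simeq(a^2-b^2)^2/(8a^2)$, and Lemma 1(a) gives $E_{\mathcal T}(R)\ge E$. By (27), $\liminf\eta\ge9/16$. ∎

## References

[1] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[2] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[3] U. Erez and R. Zamir, "Achieving ½ log(1+SNR) on the AWGN channel with lattice encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] G. D. Forney, Jr., "On the role of MMSE estimation in approaching the information-theoretic limits of linear Gaussian channels: Shannon meets Wiener," in *Proc. Allerton Conf.*, 2003; arXiv:cs/0409053.

[5] T. Liu, P. Moulin, and R. Koetter, "On error exponents of modulo lattice additive noise channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

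[6] C. H. Swannack, U. Erez, and G. W. Wornell, "Geometric relationships between Gaussian and modulo-lattice error exponents," arXiv:1308.1609, 2013.

[7] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961.

[8] C. A. Rogers, "Lattice coverings of space," *Mathematika*, vol. 6, 1959.

[9] E. A. Haroutunian, "Bounds for the exponent of the probability of error for a semicontinuous memoryless channel," *Probl. Peredachi Inf.*, vol. 4, 1968.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] S. Agmon and L. Nirenberg, "Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space," *Comm. Pure Appl. Math.*, vol. 20, 1967.

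[13] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
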